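# The Computational Complexity of Finding Any Sufficient Circuit for Inner Interpretability

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit discovery looks for a small subnetwork that reproduces the behavior of a neural network. Adolfi, Vilas and Wareham showed that, on multi-layer perceptrons, this problem is NP-complete for one input, is $\Sigma_2^p$-complete for all inputs, and has no polynomial-time approximation scheme. That leaves room for constant-factor approximations and for efficient searches for inclusion-minimal circuits. We rule out both by showing that it is hard to remove anything at all from a network, even when nearly everything can be removed. For networks with $N$ neurons we prove the following. (1) It is $\Sigma_2^p$-hard to tell whether $N^\varepsilon$ neurons suffice on all inputs or no proper subnetwork does. This holds with one hidden layer and all weights and biases in $\{-1,0,1\}$. (2) For a single input the same distinction is NP-hard with two hidden layers, while one hidden layer is tractable. (3) Unless FPT = W[1], the best polynomial-time approximation ratio is $\Theta(N)$, which is attained by returning the whole network. We also settle the open minimal and quasi-minimal circuit queries, and confirm a conjectured gap between local and global complexity for ablation, clamping and patching.

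## 1 Introduction

Explaining a network through a circuit is useful only if the circuit is much smaller than the network. It need not be the smallest one: a circuit ten times larger than optimal may still be far easier to study than a full model. For applications, the relevant question is therefore how much compression an efficient procedure can guarantee.

**Circuit discovery and its known limits.** Adolfi, Vilas and Wareham (2025), henceforth AVW, classified circuit queries on multi-layer perceptrons (MLPs). Their central query asks for a *sufficient circuit*, a subnetwork that agrees with the model on one input (*local*) or on every input (*global*). They proved the bounded-size local query NP-complete and W[1]-hard, and the global query $\Sigma_2^p$-complete using three hidden layers. Their strongest multiplicative lower bound for these queries excludes a polynomial-time approximation scheme (PTAS).

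**Asking for less.** These results are compatible with a 2-approximation. They also leave open whether an inclusion-minimal circuit can be found efficiently. We consider a request weaker than either: given that a tiny sufficient circuit exists, find any sufficient circuit other than the entire network. It already carries the full complexity of the original problem.

### 1.1 Contributions

- We replace the no-PTAS bound for sufficient circuits with an optimal one.
- We determine the depth at which each kind of hardness begins.
- We classify the minimal and quasi-minimal sufficient circuit queries left open by AVW.
- We determine the complexity of global ablation, clamping and patching.

### 1.2 Overview of results

- Approximating the smallest global circuit within $N^{1-\varepsilon}$ is $\Sigma_2^p$-hard with one hidden layer. With two, this extends to real inputs.
- For either coverage, ratio $N/c$ is achievable for every constant $c$, and no computably sublinear ratio is achievable unless FPT = W[1].
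- Finding a minimal circuit is NP-equivalent locally and $\Sigma_2^p$-equivalent globally. Finding a quasi-minimal global circuit is NP-equivalent.
- The three global intervention queries are $\Sigma_2^p$-complete with one hidden layer.

### 1.3 Related work

The closest work is AVW, whose model and queries we adopt. Hadad, Katz and Bassan (2026) find circuits with guarantees by calling a neural network verifier. They show that greedy deletion yields minimal circuits when faithfulness is monotone, and that it can fail otherwise. Our results show that, without monotonicity, no polynomial number of NP queries can replace it unless the polynomial hierarchy collapses. Wurm (2024; see also 2026) studies network minimization and the necessity of hidden nodes over real inputs. Lee (2026) proves NP-hardness of minimizing neuron counts when weights may be chosen afresh. In our setting the weights are fixed. Polynomial $\Sigma_2^p$-inapproximability is known for DNF minimization (Umans, 1999; Dick and Umans, 2009); our proofs do not use those results or their dispersers.

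Several ingredients have precedents. Logic gates built from ReLUs appear in Barceló et al. (2020). Using one element to force the presence of all others is the saturation technique of Eiter and Gottlob (1995). Padding to make every fallback solution huge is how independent domination was shown inapproximable (Halldórsson, 1993; Downey et al., 2008). Appendix E adapts the selector variables of Papadimitriou and Wolfe (1988) and a standard doubling trick (Moret, 1998, Exercise 7.11). Our contribution is to obtain an all-or-nothing gap in the shallowest possible networks, where the neurons enforcing the constraints can themselves be deleted.

## 2 Minimality and mechanistic understanding

A *minimum* circuit gives the shortest description of a behavior. A *minimal* circuit contains no smaller sufficient circuit, so it has no superfluous group of neurons. A *quasi-minimal* circuit comes with one neuron whose removal breaks it.

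Minimality may look easy to reach by deleting neurons one at a time. But neurons can cancel each other, so a group may be removable although none of its members is. In our constructions, the removable group is almost the whole network.

## 3 Circuit queries as computational problems

An MLP $\mathcal M$ has rational weights, ReLU hidden neurons, and one output neuron, which returns 1 exactly when its pre-activation is positive. Inputs are Boolean unless stated otherwise.

As in AVW, a *circuit* $\mathcal C$ keeps all input and output neurons and some of the hidden ones. Deleted neurons output 0. Size counts all retained neurons, and $N=|\mathcal M|$. A circuit is *locally sufficient* at $\mathbf x$ if $\mathcal C(\mathbf x)=\mathcal M(\mathbf x)$, and *globally sufficient* if this holds for every $\mathbf x$.

For the coverage under discussion, OPT is the least size of a sufficient circuit. We call $\mathcal M$ *irreducible* if it is its own only sufficient circuit.

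### 3.1 Complexity analyses

We assume the usual classes NP, $\Sigma_2^p$, $\Pi_2^p$, FPT and W[1], and write ETH for the Exponential Time Hypothesis. A search problem is *$\mathsf K$-equivalent* if it is polynomial-time Turing equivalent to a $\mathsf K$-complete problem. The class $\#\!\cdot\!\mathrm{coNP}$ consists of the functions counting polynomial-length witnesses of a coNP predicate. An algorithm has *ratio* $\rho$ if it always returns a sufficient circuit of size at most $\rho\cdot\mathrm{OPT}$.

## 4 Results & Discussion: the complexity of finding any circuit

Table 1 compares our results with those of AVW. All proofs are in the Appendix.

**Table 1.** Previous and new results (SC: sufficient circuit).

| Query | AVW | This paper |
|---|---|---|
| Minimum SC, local | no PTAS | optimal ratio is $\Theta(N)$ |
| Minimum SC, global | no PTAS | optimal ratio is $\Theta(N)$; ratio $N^{1-\varepsilon}$ is $\Sigma_2^p$-hard |
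| Bounded SC, global | $\Sigma_2^p$-complete, three hidden layers | $\Sigma_2^p$-complete, one hidden layer |
| Unbounded minimal SC, local | open | NP-equivalent |
| Unbounded minimal SC, global | open | $\Sigma_2^p$-equivalent |
| Quasi-minimal SC, global | open | NP-equivalent |
| Count SC, global | #P-hard | $\#\!\cdot\!\mathrm{coNP}$-complete |
| Global ablation, clamping, patching | NP-hard, in $\Sigma_2^p$ | $\Sigma_2^p$-complete |

### 4.1 Sufficient Circuit

**Problem 1.** Gap Sufficient Circuit
*Input:* An MLP $\mathcal M$, an input $\mathbf x$ if coverage is local, and a bound $u<N$. It is promised that either $\mathrm{OPT}\le u$ or $\mathcal M$ is irreducible.
*Output:* Which of the two cases holds.

**Theorem 1 (main).** *Fix $0<\varepsilon<1$.*

*(a) Global Gap Sufficient Circuit with $u\le N^\varepsilon$ is $\Sigma_2^p$-hard. This holds for MLPs with one hidden layer, all weights and biases in $\{-1,0,1\}$, and just one hidden neuron with negative outgoing weight.*

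*(b) Local Gap Sufficient Circuit with $u\le N^\varepsilon$ is NP-hard. This holds for MLPs with one input, two hidden layers, weights in $\{-1,0,1\}$, and integer biases of magnitude at most $N$.*

*(c) On the networks in (b), for either coverage, the problem is W[1]-hard with parameter $u$. Under ETH it has no $f(u)N^{o(u)}$-time algorithm for any computable $f$. Unless FPT = W[1], no polynomial-time algorithm has ratio $N/g(N)$ for any computable, nondecreasing, unbounded $g$.*

Applying (a) and (b) with $\varepsilon/2$ shows that ratio $N^{1-\varepsilon}$ is $\Sigma_2^p$-hard globally and NP-hard locally. The following elementary upper bounds show that the theorem is tight.

**Proposition 2.**

*(a) For either coverage, a sufficient circuit of size at most $u$ can be found, if one exists, with $N^{O(u)}$ network evaluations. Hence ratio $N/c$ is achievable in polynomial time for every constant $c\le N$.*

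*(b) With one hidden layer, a minimum local circuit can be found in polynomial time.*

*(c) With one hidden layer and no negative outgoing weights, a minimal global circuit can be found in polynomial time with an NP oracle.*

Part (a) matches the ratio and the order of the exponent in Theorem 1(c). It also shows that $N^\varepsilon$ in Theorem 1(a) cannot be lowered to $\operatorname{polylog}N$ unless $\Sigma_2^p$ has quasi-polynomial algorithms. Parts (b) and (c) show that the second hidden layer in Theorem 1(b) and the negative neuron in Theorem 1(a) are needed, unless P = NP or the polynomial hierarchy collapses, respectively.

The global result does not depend on inputs being discrete.

**Theorem 3.** *If sufficiency is required on the real cube $[0,1]^d$, Gap Sufficient Circuit with $u\le N^\varepsilon$ is $\Sigma_2^p$-hard for MLPs with two hidden layers.*

### 4.2 Minimal and Quasi-minimal Sufficient Circuit

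**Problem 2.** Unbounded Minimal Sufficient Circuit
*Input:* An MLP $\mathcal M$, and an input $\mathbf x$ if coverage is local.
*Output:* A minimal sufficient circuit.

**Corollary 4.** *Problem 2 is NP-equivalent locally and $\Sigma_2^p$-equivalent globally. Deciding whether a given circuit is a minimal sufficient circuit is coNP-complete locally and $\Pi_2^p$-complete globally. Counting the globally sufficient circuits other than $\mathcal M$ is $\#\!\cdot\!\mathrm{coNP}$-complete under parsimonious reductions.*

AVW's argument that counting minimal local circuits lies in #P verifies minimality in polynomial time. By Corollary 4, that step would require P = NP. Their hardness proof does not use it.

**Problem 3.** Unbounded Quasi-minimal Global Sufficient Circuit
*Input:* An MLP $\mathcal M$ whose circuit with no hidden neurons is not globally sufficient.
*Output:* A globally sufficient $\mathcal C$ and a hidden neuron $v\in\mathcal C$ such that $\mathcal C\setminus\{v\}$ is not globally sufficient.

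**Theorem 5.** *Problem 3 is NP-equivalent, even with one hidden layer.*

Thus quasi-minimality, which AVW showed tractable locally, saves exactly one level of the hierarchy for either coverage.

### 4.3 Circuit Ablation, Clamping and Patching

**Problem 4.** Bounded Global Ablation (Clamping)
*Input:* An MLP $\mathcal M$ and an integer $u$ (and a clamping value).
*Output:* Whether deleting (clamping) some set of at most $u$ hidden neurons changes the output on every input.

**Problem 5.** Bounded Global Patching
*Input:* An MLP $\mathcal M$, an input $\mathbf y$, and an integer $u$.
*Output:* Whether fixing some set of at most $u$ hidden neurons to their activations on $\mathbf y$ makes the output equal $\mathcal M(\mathbf y)$ on every input.

**Theorem 6.** *Global ablation, clamping and patching are $\Sigma_2^p$-complete, even with one hidden layer.*

AVW showed the local versions NP-complete and conjectured that their separation of local from global sufficiency extends to other queries. Theorem 6 confirms this for these three.

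## 5 Implications, limitations, and future directions

The networks behind Theorem 1(a) have no sufficient circuit of size strictly between $N^\varepsilon$ and $N$. A search that starts from $\mathcal M$, preserves sufficiency, and deletes fewer than $N-N^\varepsilon$ neurons per step therefore never moves. This statement needs no complexity assumption. Failure to prune is thus no guarantee that a small circuit is absent.

Our bounds concern the worst case, and they leave several directions open.

**(i) Measure cancellation in trained models.** The hard instances rely on large groups of neurons offsetting one another. Bounds on such cancellation might support algorithms with guarantees.

**(ii) Vary the granularity and domain.** We treat neurons as units and do not cover edge-level circuits. We also leave open whether Theorem 3 holds with one hidden layer.

**(iii) Complete the classification.** We do not determine the exact complexity of AVW's necessary circuit queries.

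# Appendix: Definitions, Theorems and Proofs

## A Preliminaries

### A.1 Problems of known complexity

**Independent Set**
*Input:* A graph $G=(V,E)$ and an integer $1\le k\le|V|$.
*Question:* Does $G$ have $k$ pairwise nonadjacent vertices?

This problem is NP-complete (Garey and Johnson, 1979) and W[1]-hard with parameter $k$ (Downey and Fellows, 1995). Under ETH it has no $f(k)|V|^{o(k)}$-time algorithm (Chen et al., 2006).

**$\exists\forall$-DNF**
*Input:* A DNF formula $\varphi(y,x)=T_1\vee\dots\vee T_m$, with $y\in\{0,1\}^n$ and $x\in\{0,1\}^h$.
*Question:* Is some $\sigma\in\{0,1\}^n$ *good*, meaning that $\varphi(\sigma,x)=1$ for all $x$?

This problem is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Counting good assignments is $\#\!\cdot\!\mathrm{coNP}$-complete under parsimonious reductions, by applying the Cook–Levin encoding to the complement of the witness predicate (see Durand et al., 2005). We assume $n\ge2$ and that no term mentions a variable twice.

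### A.2 Gates and scores

A *gate* is a conjunction of literals on distinct Boolean inputs. If it has $p$ positive literals, it is computed by the single neuron

$$\operatorname{ReLU}\Big(\sum_{z\text{ positive}}z-\sum_{z\text{ negated}}z+1-p\Big).$$

The *score* $s_{\mathcal C}$ of a circuit is the output neuron's pre-activation without its bias. We write $[\,\cdot\,]$ for an indicator, and $[v]$ for the indicator that neuron $v$ belongs to the circuit under discussion.

In the small circuits built in Appendices B and C, every hidden neuron lies on an input–output path of nonzero weights. Requiring circuits to be connected end to end therefore does not affect those hardness results.

## B Global Sufficient Circuit

### B.1 Construction

Given $\varphi$ and an integer $\ell\ge1$, build $\mathcal M$ as follows. The hidden layer has *fixed* gates, which every sufficient circuit will need, and *optional* gates.

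**1. Input layer.** The inputs are:

- pairs $(r_{j,0},r_{j,1})$ for $j\le n$;
- pairs $(x_{i,0},x_{i,1})$ for $i\le h$, and pairs $(a_{i,0},a_{i,1})$ for $i\le\ell$;
- a mode bit $\mu$ and offset bits $o_1,o_2$;
- a *lock* $\lambda_f$ for each fixed gate $f$.

A pair $(z_0,z_1)$ *encodes* the bit $b$ if $z_b=0$ and $z_{1-b}=1$. Obtain $\hat T_i$ from $T_i$ by replacing each literal "$y_j=b$" with $\neg r_{j,b}$ and each literal "$x_k=b$" with $\neg x_{k,b}$.

**2. Hidden layer.** Before locks are added, the gates are these.

| Kind | Gates | Outgoing weight |
|---|---|---|
| Fixed (F1) | $o_1$ and $o_2$ | $+1$ |
| Fixed (F2) | three copies each of $z_0\wedge z_1$ and $\neg z_0\wedge\neg z_1$, for each $x$-pair and $a$-pair $(z_0,z_1)$ | $+1$ |
| Fixed (F3) | $\mu$; $\ \mu\wedge\neg r_{j,0}\wedge\neg r_{j,1}$ for each $j$; $\ \mu\wedge\hat T_i$ for each $i$ | $+1$ |
| Fixed (F4) | two copies of $\neg\mu\wedge r_{j,b}\wedge\neg r_{j,1-b}$, for each $j,b$ | $+1$ |
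| Optional | $P_{j,b}=r_{j,b}$, for each $j,b$ | $+1$ |
| Optional | $D_\alpha=\neg\mu\wedge\bigwedge_{j,b}\neg r_{j,b}\wedge\bigwedge_i\neg a_{i,\alpha_i}$, for each $\alpha\in\{0,1\}^\ell$ | $+1$ |
| Optional | $Q=\neg\mu$ | $-1$ |

Now add the literal $\neg\lambda_f$ to each fixed gate $f$, and add all the literals $\neg\lambda_f$ to each optional gate. Each copy of a gate has its own lock. A lock is *open* when it equals 0.

**3. Output layer.** The bias is $-1$, so a circuit outputs 1 exactly when its score is at least 2.

Every gate has at most two positive literals, so all weights and biases lie in $\{-1,0,1\}$. Only $Q$ has a negative outgoing weight.

For $\sigma\in\{0,1\}^n$, let $\mathcal C_\sigma$ keep the fixed gates and $P_{1,\sigma_1},\dots,P_{n,\sigma_n}$. Write $o=o_1+o_2$.

### B.2 Results for Boolean inputs

**Lemma 7.** *The globally sufficient circuits of $\mathcal M$ are exactly $\mathcal M$ and the circuits $\mathcal C_\sigma$ with $\sigma$ good. Moreover, if $\sigma$ is good, then on every Boolean input*

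$$s_{\mathcal M}=s_{\mathcal C_\sigma}\quad\text{or}\quad\min(s_{\mathcal M},s_{\mathcal C_\sigma})\ge2.\tag{1}$$

*Proof.* ($\Rightarrow$) Let $\mathcal C$ be globally sufficient.

*All fixed gates are kept.* Let $f$ be a fixed gate other than the gate $o_1$. Open the locks of these two gates and close all others. Set $o_1=1$ and make $f$ true, which is possible because $f$ is satisfiable and does not mention $o_1$. Some lock is closed, so all optional gates are false. Exactly two gates are true and $\mathcal M$ outputs 1. Hence $\mathcal C$ contains both.

For the remaining tests, open all locks and let every $x$-pair and $a$-pair encode a bit. All F2 gates are then false.

*The optional gates are tied to $Q$.* Consider the following inputs, both with $\mu=0$. All F3 and F4 gates are false on them.

| Input | $s_{\mathcal M}$ | $s_{\mathcal C}$ |
|---|---|---|
| all $r$ are 0, and $a$ encodes $\alpha$ | $o$ | $o+[D_\alpha]-[Q]$ |
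| $r_{j,0}=r_{j,1}=1$, and all other $r$ are 0 | $o+1$ | $o+[P_{j,0}]+[P_{j,1}]-[Q]$ |

Agreement in the first row for $o=1$ and $o=2$, and in the second row for $o=0$ and $o=1$, gives

$$[D_\alpha]=[Q],\qquad [P_{j,0}]+[P_{j,1}]=1+[Q]\qquad\text{for all }\alpha,j.$$

If $Q$ is kept, then $\mathcal C=\mathcal M$. Otherwise $\mathcal C=\mathcal C_\sigma$ for some $\sigma$.

*The assignment $\sigma$ is good.* Set $\mu=1$ and $o=0$. Let the $r$-pairs encode $\sigma$ and the $x$-pairs encode an arbitrary $\xi$. In $\mathcal M$, the gate $\mu$ and the $n$ gates $P_{j,1-\sigma_j}$ are true and $Q$ is false, so the output is 1. In $\mathcal C_\sigma$ no retained $P$ gate is true, and the score is

$$1+|\{i:T_i(\sigma,\xi)=1\}|.$$

This must be at least 2, so $\varphi(\sigma,\xi)=1$.

($\Leftarrow$) Let $\sigma$ be good. It suffices to prove (1). Each case below assumes that the earlier ones do not apply.

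1. *Some lock is closed.* All optional gates are false, so the scores are equal.

2. *Some $x$-pair or $a$-pair has equal entries.* Three F2 gates are true and only $Q$ can subtract. Both scores are at least 2.

3. *$\mu=1$.* Here $Q$ is false, so $s_{\mathcal M}\ge s_{\mathcal C_\sigma}$. The gate $\mu$ is true, and we need a second true gate in $\mathcal C_\sigma$. If some $r_{j,\sigma_j}=1$, take $P_{j,\sigma_j}$. If some $r$-pair is $(0,0)$, take its F3 gate. Otherwise the $r$-pairs encode $\sigma$, and some $\mu\wedge\hat T_i$ is true because $\sigma$ is good.

4. *$\mu=0$ and some $r$-pair has unequal entries.* Two F4 gates are true, so $s_{\mathcal C_\sigma}\ge2$. In $\mathcal M$, a true $P$ gate of that pair offsets $Q$, so $s_{\mathcal M}\ge2$ as well.

5. *$\mu=0$, exactly $t$ of the $r$-pairs are $(1,1)$, and the rest are $(0,0)$.* One $D$ gate is true if $t=0$, and none is true otherwise. Thus
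$$s_{\mathcal C_\sigma}=o+t,\qquad s_{\mathcal M}=o+2t-1+[t=0].$$
These are equal for $t\le1$, and both are at least 2 for $t\ge2$. ∎

*Proof of Theorem 1(a).* There are $F=3+5n+m+6(h+\ell)$ fixed gates and $d=2(n+h+\ell)+3+F$ inputs. Every $\mathcal C_\sigma$ has size

$$u=d+F+n+1=O(n+h+m+\ell),$$

whereas $N>2^\ell$. Choose the least $\ell\ge1$ with $u\le2^{\varepsilon\ell}$. For fixed $\varepsilon$ we have $\ell=O(\log(n+h+m))$, so the construction takes polynomial time and $u\le N^\varepsilon$. By Lemma 7, $\mathrm{OPT}=u$ if a good assignment exists, and $\mathcal M$ is irreducible otherwise. ∎

### B.3 Results for real inputs

*Proof of Theorem 3.* Complement every lock input of $\mathcal M$, so that locks are now open at 1. Lemma 7 is unaffected. The network now outputs 0 on the zero vector and on each unit vector $e_z$, since at most one lock is open there.

Build $\widetilde{\mathcal M}$ with two hidden layers.

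**1. First hidden layer.** For each input $z$, include
$$p_z=\operatorname{ReLU}(z),\qquad q_z=\operatorname{ReLU}(z-\tfrac13),\qquad q'_z=\operatorname{ReLU}(z-\tfrac23).$$

**2. Second hidden layer.** Include the gate neurons of $\mathcal M$, with each input $z$ replaced by $3(q_z-q'_z)$. Add a guard
$$\Gamma=\operatorname{ReLU}\Big(\sum_z(p_z-q_z-q'_z)\Big)$$
with outgoing weight $3(F+4)$.

The output bias remains $-1$. The quantity $3(q_z-q'_z)$ equals 0 on $[0,\frac13]$ and 1 on $[\frac23,1]$. On $[0,1]$ we have $p_z-q_z-q'_z=\min(z,\frac13,1-z)$.

In any circuit, the value substituted for $z$ lies in $[-1,2]$. The pre-activation of $Q$ is $\sum_f\lambda_f-\mu+1-F$, so after substitution $Q\le F+2$. No other neuron contributes negatively to the score. Therefore

$$\Gamma\ge\tfrac13\ \Longrightarrow\ \text{the circuit outputs }1.\tag{2}$$

Let $\widetilde{\mathcal C}_\sigma$ consist of $\mathcal C_\sigma$, the first hidden layer, and $\Gamma$. We show that the proper sufficient circuits on $[0,1]^d$ are exactly the $\widetilde{\mathcal C}_\sigma$ with $\sigma$ good.

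($\Rightarrow$) Let $\mathcal C$ be sufficient on $[0,1]^d$. The full network outputs 0 at the zero vector and, by (2), outputs 1 at $e_z/3$. Among first-layer neurons, only $p_z$ distinguishes these two points, and it feeds only $\Gamma$. Hence $\mathcal C$ contains $\Gamma$ and every $p_z$.

If $\mathcal C$ omitted $q_z$ or $q'_z$, then $\Gamma\ge\frac13$ at $e_z$. By (2), $\mathcal C$ would output 1 there, whereas the full network outputs 0. So the first layer is intact. On Boolean inputs we now have $\Gamma=0$ and the gates behave as in $\mathcal M$, so Lemma 7 applies.

($\Leftarrow$) Let $\sigma$ be good. If some coordinate lies in $[\frac13,\frac23]$, both networks output 1 by (2). Otherwise the gates receive a Boolean vector, and the guard adds the same nonnegative amount to both scores. By (1), the outputs agree.

We added $3d+1$ neurons, so the small circuits still have size $O(n+h+m+\ell)$. Choose $\ell$ as before. ∎

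## C Local Sufficient Circuit

### C.1 Construction

Take an instance $(G,k)$ of Independent Set with $n=|V|$, and an integer $p\ge\max(n,2|E|)$. Build $\mathcal M$ as follows.

**1. Input layer.** There is one input, and the local query is at $\mathbf x=1$.

**2. First hidden layer.** It consists of a neuron $A_v$ for each $v\in V$, a neuron $A_0$, and a set $Z$ of $p$ further neurons. Each has incoming weight 1 and bias 0. Fix pairwise disjoint sets $Z_v\subseteq Z$ with $|Z_v|=\deg(v)$.

**3. Second hidden layer.** It consists of the neurons

$$B_v=\operatorname{ReLU}\Big(A_v-\sum_{w:\,vw\in E}A_w+\sum_{z\in Z_v}z\Big)\quad(v\in V),\qquad R=\operatorname{ReLU}\Big(p+A_0-\sum_{z\in Z}z\Big),$$

together with $p+k-n$ copies of

$$H=\operatorname{ReLU}\Big(A_0+\sum_{v\in V}A_v+\sum_{z\in Z}z-(n+p)\Big).$$

**4. Output layer.** All incoming weights are 1, and the bias is $-(p+k)$.

Here $N=n+2p+k+4$, and the weights and biases are as claimed in Theorem 1(b). On input 1, every hidden neuron of $\mathcal M$ outputs 1. The score is $p+k+1$, the least integer giving output 1.

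On input 0, every circuit has score at most $p$ and outputs 0. Local sufficiency at 1 therefore coincides with global sufficiency.

### C.2 Results

**Lemma 8.** *If $G$ has an independent set of size $k$, then $\mathrm{OPT}\le2k+4$. Otherwise $\mathcal M$ is irreducible.*

*Proof.* Let $I$ be independent of size $k$. Keep $A_0$, $R$, and the neurons $A_v,B_v$ for $v\in I$. On input 1 we get $R=p+1$ and $B_v=1$ for each $v\in I$, so the score is $p+k+1$. With the input and output, this circuit has $2k+4$ neurons.

Now suppose there is no such set, and let $\mathcal C\ne\mathcal M$. We show that its score on input 1 is at most $p+k$.

If the first hidden layer is intact, every retained second-layer neuron outputs 1. At least one is missing, which gives the bound.

Otherwise every copy of $H$ outputs 0. Let $Z'$ be the retained part of $Z$. Let $I$ be the set of vertices $v$ such that $A_v$ is retained and no $A_w$ with $vw\in E$ is retained. This set is independent, so $|I|\le k-1$. We have

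$$B_v\le[v\in I]+|Z'\cap Z_v|,\qquad R\le p+1-|Z'|.$$

The sets $Z_v$ are disjoint, so the score is at most $|I|+p+1\le p+k$. ∎

*Proof of Theorem 1(b) and (c).* Set $u=2k+4$.

For (b), take $p=\max(n,2|E|,\lceil u^{1/\varepsilon}\rceil)$. This is polynomial in the size of $G$, and $u\le N^\varepsilon$.

For the first two claims of (c), take $p=\max(n,2|E|)$. The reduction is polynomial and $u$ is linear in $k$, so both W[1]-hardness and the ETH bound transfer.

For the last claim, compute $p_k$ with $g(p_k)>2k+4$, and take $p=\max(n,2|E|,p_k)$. On a positive instance, an algorithm of ratio $N/g(N)$ returns a circuit of size at most $(2k+4)N/g(N)<N$. On a negative instance it must return $\mathcal M$. This decides Independent Set in time $f(k)n^{O(1)}$ for a computable $f$. ∎

**Remark (weaker faithfulness criteria).** The gap survives three relaxations, each after a small change to the network.

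- *Tolerance on the logit.* The small circuit matches the score exactly, while on a negative instance every proper circuit loses at least 1. Scaling the output weights and bias makes this loss exceed any prescribed tolerance.
- *Agreement on a fraction of inputs.* Give the first hidden layer weight 0 and bias 1. On a negative instance, every proper circuit then errs on every input.
- *Patching in place of deletion.* Replace $R$ with $\operatorname{ReLU}((p+1)A_0-\sum_{z\in Z}z)$. The proof is unchanged. All hidden activations now vanish on input 0, so deletion equals patching from that input.

## D Upper Bounds, Minimality and Counting

*Proof of Proposition 2.* (a) Enumerate the at most $N^u$ circuits of size at most $u$. If there are any, the network has at most $u$ inputs, so each can be checked on all Boolean inputs with $O(2^u)$ evaluations. For the approximation, return an optimum if $\mathrm{OPT}\le c$, and return $\mathcal M$ otherwise.

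(b) On the given input, each hidden neuron contributes a fixed amount to the score. Sort these amounts in decreasing order if $\mathcal M$ outputs 1, and in increasing order otherwise. Keep the shortest prefix giving the correct output. Each prefix has the most favorable score among sets of its size, so this is optimal.

(c) The score is monotone in the retained set. Hence any circuit between a sufficient circuit and $\mathcal M$ is sufficient. Scan the hidden neurons, deleting each if sufficiency is preserved; each test is one NP query. By monotonicity the result is minimal. This is the greedy argument of Hadad et al. (2026). ∎

*Proof of Corollary 4.* Sufficiency is decidable in P locally and in coNP globally. The existence of a sufficient circuit of bounded size that extends given keep/delete decisions is therefore in NP and $\Sigma_2^p$, respectively. Prefix search with this oracle finds a minimum circuit, which is minimal.

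Conversely, a minimal sufficient circuit equals $\mathcal M$ exactly when $\mathcal M$ is irreducible. Theorem 1(a) and (b) give hardness.

Minimality of $\mathcal C$ says that $\mathcal C$ is sufficient and that every proper subcircuit errs on some relevant input. This is a coNP statement locally and a $\Pi_2^p$ statement globally. Taking $\mathcal C=\mathcal M$ in Theorem 1 gives completeness.

Finally, the counting problem lies in $\#\!\cdot\!\mathrm{coNP}$ by definition. Lemma 7 with $\ell=1$ is a bijection between good assignments and proper sufficient circuits. ∎

## E Quasi-minimal Global Sufficient Circuit

*Proof of Theorem 5.* For the upper bound, use AVW's binary search with an NP oracle. Order the hidden neurons and consider the circuits given by prefixes. The empty prefix is insufficient and the full one is sufficient. Bisection finds consecutive prefixes of which the shorter is insufficient and the longer is sufficient.

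For hardness, we decide whether a DNF $\psi=T_1\vee\dots\vee T_m$ is a tautology, which is coNP-complete. As before, no term mentions a variable twice. Add variables $\gamma_1,\dots,\gamma_m$, and write $E_i=\bigwedge_{k\ne i}\neg\gamma_k$. Let $\psi'$ have the following terms:

1. $E_i\wedge T_i$, for each $i$;
2. $E_i\wedge\gamma_i\wedge L_1\wedge\dots\wedge L_{j-1}\wedge\neg L_j$, for each $T_i=L_1\wedge\dots\wedge L_q$ and each $j\le q$;
3. $\gamma_i\wedge\gamma_k$, for $i<k$.

At $\gamma=0$, the formula $\psi'$ reduces to $\psi$. At $\gamma=e_i$, exactly one term is true, and every term of type 1 or 2 with index $i$ is that term for some assignment. If at least two $\gamma$'s are 1, a term of type 3 is true. At $\gamma=e_i+e_k$, only $\gamma_i\wedge\gamma_k$ is true.

Thus $\psi'$ is a tautology exactly when $\psi$ is. Moreover, each term of $\psi'$ has a *private* assignment satisfying it and no other term.

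Let $\mathcal M$ have one gate for each term of two copies of $\psi'$ on disjoint variables. Give the output weights 1 and bias 0, so that it computes the OR of the gates. The circuit with no hidden neurons is insufficient, as Problem 3 requires.

If $\psi$ is a tautology, deleting any one gate leaves one copy intact, and the output stays identically 1. Every solution $(\mathcal C,v)$ therefore has $\mathcal C\ne\mathcal M$.

If $\psi$ is not a tautology, take any gate. Give its copy the gate's private assignment, and give the other copy a falsifying assignment. This gate alone is true, so every sufficient circuit contains it. Every solution therefore has $\mathcal C=\mathcal M$.

One call to a solver for Problem 3 distinguishes the two cases. ∎

## F Circuit Ablation, Clamping and Patching

*Proof of Theorem 6.* For membership in $\Sigma_2^p$, guess the set and quantify universally over inputs.

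For hardness, take an instance $\varphi$ of $\exists\forall$-DNF. Use inputs $r_{j,b}$, $x_i$ and $\mu$. Obtain $\widetilde T_i$ from $T_i$ by replacing "$y_j=b$" with $r_{j,b}$. The hidden layer contains the gates $P_{j,b}=r_{j,b}$ with outgoing weight $+1$, and the following gates with outgoing weight $-1$:

1. $n-2$ copies of $\mu$;
2. $\mu\wedge r_{j,0}\wedge r_{j,1}$, for each $j$;
3. $\mu\wedge\widetilde T_i$, for each $i$;
4. $\neg\mu\wedge r_{j,b}\wedge r_{j',b'}$, for all $j<j'$ and all $b,b'$.

The output bias is $-1$. We claim that deleting at most $n$ gates can make the output identically 0 if and only if a good assignment exists.

($\Rightarrow$) Set $\mu=0$ and $r_{j,0}=r_{j,1}=1$, with all other $r$ equal to 0. No negative gate is true, so one of $P_{j,0},P_{j,1}$ must be deleted. This holds for every $j$ and exhausts the budget. Let the survivors be $P_{j,\sigma_j}$.

Now set $\mu=1$ and $r_{j,b}=[b=\sigma_j]$. The score is $2-|\{i:T_i(\sigma,x)=1\}|$. It must be at most 1 for every $x$, so $\sigma$ is good.

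($\Leftarrow$) Given a good $\sigma$, delete every $P_{j,1-\sigma_j}$. On any input, let $t$ be the number of true surviving $P$ gates.

If $\mu=0$, the score is at most $t-\binom t2\le1$.

If $\mu=1$, a score of at least 2 requires $t=n$ and no true gate of type 2 or 3. The conditions on $t$ and on type 2 force $r_{j,b}=[b=\sigma_j]$. Since $\sigma$ is good, a gate of type 3 is then true, a contradiction. This proves the claim.

For patching, let $\mathbf y$ be the zero vector and $u=n$. All gates are false on $\mathbf y$, and $\mathcal M(\mathbf y)=0$. Patching is thus deletion with target output 0, and the claim applies.

For ablation, add a hidden neuron with constant activation 1, whose outgoing weight exceeds the number of negative gates by 2. The output is identically 1 as long as this neuron is present, so every solution deletes it. With $u=n+1$, the claim applies to the remaining deletions. Clamping to 0 is the same operation. ∎
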